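# COMBINING REGRESSION ESTIMATORS WITH SMALLER LOSS THAN THE ORACLE WEIGHT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blaker (1999) showed that two linear regression estimators, weighted by Mallows' $C_L$, do asymptotically as well as with the loss-minimizing weight. We keep his assumptions on the errors (i.i.d., known variance, four moments) and construct an estimator which to first order is never worse than this oracle, and which does better in two situations without knowing the error law. The first concerns symmetric smoothers of norm at most one, with a total oracle risk that diverges more slowly than the sample size. The best convex combination is then beaten by a constant factor under *every* non-normal law, provided a fixed share of its risk is off-diagonal variance from observations whose leverage is at most some $h<1/2$. The second concerns arbitrary matrices of bounded norm. The variance due to observations of vanishing leverage, if it diverges, is then divided by the Fisher information of the standardized errors. Neither the number $1/2$ nor the information bound can be improved. The results hold asymptotically, in probability, for a tuning sequence that grows slowly enough.

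*Key words and phrases:* Adaptive estimator, Mallows' $C_L$, oracle inequality, leverage, Fisher information, characterization of the normal law.

## 1. Introduction and setup

Suppose that $y=\mu+\sigma\varepsilon\in R^n$, where $\mu_i=f(x_i)$ and the $\varepsilon_i$ are independent with a common law $F$ having mean 0, variance 1 and a finite fourth moment. The noise level is known, and we take $\sigma=1$. The law $F$ is unknown and does not change with $n$. Two linear estimators $M_1y$ and $M_2y$ are given, with $D=M_1-M_2\ne0$. The mean and the matrices may depend on $n$ in any way.

We write $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$ for the Euclidean, operator and Hilbert–Schmidt norms. Put $M_\alpha=\alpha M_1+(1-\alpha)M_2$ and $b_\alpha=\mu-M_\alpha\mu$. The loss and risk of the hybrid estimator $M_\alpha y$ are

$$L(\alpha)=\|\mu-M_\alpha y\|^2,\qquad R(\alpha)=\|b_\alpha\|^2+\sum_i h_i(\alpha),$$

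where $h_i(\alpha)$ is the squared length of the $i$th column of $M_\alpha$. We call $h_i(\alpha)$ the *leverage* of observation $i$. Let $\alpha^*$ minimize $L$ over the real line, let $\alpha^\circ$ minimize $R$ over $[0,1]$, and put $R^\circ=R(\alpha^\circ)$.

In Blaker (1999), $M_jy$ has normalized risk of order $r_j$ on $\Theta_j$, where $\Theta_2\subset\Theta_1$ and $r_2/r_1\to0$. The mean lies in $\Theta_1$, at normalized squared distance $\delta_n\to0$ from $\Theta_2$. His Theorem 2 assumes that $\|M_2\|_{op}$ is bounded and $\liminf nr_2>0$. It states that the weight chosen by the criterion of Mallows (1973) gives normalized loss $O_p(r_1\wedge(\delta_n\vee r_2))$, and that the loss is $(1+o_p(1))L(\alpha^*)$ when $nr_2\to\infty$. The argument for the last statement uses $L(\alpha^*)\to\infty$.

We show that $L(\alpha^*)$ is in general not the limit of what can be achieved. Define the Fisher information $\mathcal I$ of $F$ by

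$$1/\mathcal I=\inf\{E\psi(\varepsilon_1)^2:\ \psi\in C_c^1(R),\ E\psi'(\varepsilon_1)=1\}. \tag{1.1}$$

It equals $\int p'^2/p$ if $F$ has an absolutely continuous density $p$, and is infinite otherwise (Huber and Ronchetti (2009), Theorem 4.2). We have $\mathcal I\ge1$, with equality only for the normal law.

Our estimator depends on a sequence of integers $k=k_n\to\infty$, $k\ge2$, which may grow arbitrarily slowly. Theorem 1 has three parts. Part (i) gives both of Blaker's conclusions. Part (ii) divides by $\mathcal I$ the variance coming from observations of vanishing leverage, under growth conditions on that variance and on $\|M_\alpha\|_{op}$. Part (iii) needs no small leverage. It says that $\min_{0\le\alpha\le1}L(\alpha)$ is beaten by a constant factor for every non-normal $F$, under the following condition.

**Condition A.** $M_1$ and $M_2$ are symmetric with operator norms at most one, $R^\circ/k\to\infty$ and $kR^\circ/n\to0$. Moreover, for some fixed $h<1/2$ and $c_0>0$,

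$$\sum_{i:\,h_i(\alpha^\circ)\le h}\ \sum_{l\ne i}(M_{\alpha^\circ})_{il}^2\ \ge\ c_0R^\circ. \tag{1.2}$$

*Example 1.* Let $M_{\alpha^\circ}$ be an orthogonal projection of rank $p$. Then $h_i$ is the usual leverage and the inner sum in (1.2) is $h_i(1-h_i)$. So (1.2) holds if all $h_i\le h$ and the squared bias is $O(p)$, however the bias is distributed over the observations.

Work since 1999 has extended the comparison with an oracle to many estimators; see Leung and Barron (2006), Dalalyan and Salmon (2012), Bellec (2018), and, under four moments, Peng (2025). The strongest such result we know is in Peng (2026). For sub-Gaussian errors and $m$ affine estimators of bounded norm, Mallows' criterion attains the loss of the best convex combination up to $O_p(m)$, and this order is optimal for normal errors and $m\le\sqrt n$. All these bounds have the oracle as their leading term. It is the leading term that we reduce.

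Reaching the information bound without knowing $F$ goes back to Stone (1975) and Bickel (1982). In smooth regression, Efromovich (1996) found the role of Fisher information in the minimax constant, and Linton and Xiao (2007) and Young *et al.* (2026) adapt kernel and local polynomial estimators to the error law. Montanari *et al.* (2018) do so for matrix denoising. Part (ii) borrows their idea of transforming residuals by an estimated score, which we fit by a form of score matching (see Feng *et al.* (2024)). What is new there is that the matrices and the bias are arbitrary.

Part (iii) is related to the theorem that only the normal law makes the mean of three or more observations admissible; see Kagan *et al.* (1973), Chapter 7, also for least squares. It is also related to Cohen's (1966) improvement of asymmetric linear estimators. Those results concern a fixed dimension and a known law. We know of no earlier result giving a constant-factor gain for general smoothers, with unknown $F$ and non-vanishing leverage.

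## 2. The adaptive estimator

When $\alpha$ is understood we write $M,b,L,R$, and

$$r=y-My,\qquad d=\mu-My=r-\varepsilon,\qquad g=b-M^\circ\varepsilon,$$

where $M^\circ$ is $M$ with its diagonal set to zero. The leave-one-out residuals are

$$\tilde r_i=r_i/(1-M_{ii})=\varepsilon_i+g_i/(1-M_{ii}),$$

and $g_i$ is independent of $\varepsilon_i$. For $S\subset\{1,\dots,n\}$, let $H_S$ be the orthogonal projection on the vectors that vanish off $S$ and sum to zero. The unit vectors are $e_i$, functions act on vectors coordinatewise, and $\odot$ is the coordinatewise product.

A *candidate* consists of a weight $\alpha$, an estimator, and a claimed gain $\Lambda\ge0$. The estimator $\hat\mu$ is that of a candidate minimizing $\hat C(\alpha)-\Lambda$, where

$$\hat C(\alpha)=\|y-M_\alpha y\|^2+2\alpha\operatorname{tr}D_{\hat\jmath}. \tag{2.1}$$

Here $D_j$ is $D$ with the $j$ leading terms of its singular value decomposition removed, and $\hat\jmath$ is the least $j\ge0$ with $\|D_j\|_{HS}^2\le2\|Dy\|^2$. When $\hat\jmath=0$, (2.1) is $C_L$ up to a constant. There are three kinds of candidate.

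*Plain candidates.* For every real $\alpha$ we take $M_\alpha y$, with $\Lambda=0$.

*Score candidates.* Put $t=k^{-50}$. Cut the interval $\{\alpha:\|M_\alpha\|_{op}\le k\}$ into $\lceil2k/t\rceil$ equal closed cells. Within a cell, $M_\alpha$ varies by at most $t$ in operator norm. Let $S$ consist of the $i$ with $h_i(\alpha)\le t^2$ somewhere in the cell, so that $h_i\le4t^2$ throughout it. For $\alpha$ in the cell put

$$N=MH_S,\qquad w=\|N\|_{HS}^2.$$

The columns of $N$ have length at most $4t$, and $w\le R\wedge4t^2n$. There is one candidate for each cell and each $\alpha$ in it with $w\ge t^{-2}$.

To define it, enumerate the functions $(1+p^2)^{-1}\sin px$ and $(1+p^2)^{-1}\cos px$, with $p>0$ rational, as $\phi_1,\phi_2,\dots$. Let $\Phi=\{\sum_{j\le k}c_j\phi_j:\sum|c_j|\le k\}$. Members of $\Phi$ and their first two derivatives are bounded by $k$. Put

$$q(\phi)=\operatorname{sd}\{\varepsilon_1-\phi(\varepsilon_1)\}+k^4|E\phi'(\varepsilon_1)|.$$

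Let $\hat q$ be the same functional of the empirical law of $r_1,\dots,r_n$, and let $\hat\phi$ minimize it over $\Phi$. Let $\hat u$ be the Euclidean projection of $N\hat\phi(\tilde r)$ on the convex set

$$K=\{u:\ \|u\|^2\le9w,\ \ \|N^\top u\|_4^4\le k^{-26}w\}.$$

Only the $\tilde r_i$ with $i\in S$ enter. The candidate is $My-\hat u$, with

$$\Lambda=\{1-1/k-\hat q(\hat\phi)^2\}_+\,w.$$

The projection removes the effect of bias that is concentrated on a few observations.

*The rotation candidate.* This is considered only if $M_1,M_2$ are symmetric with operator norms at most one. Let $\tilde\alpha$ minimize $\hat C$ over $[0,1]$. Let $J$ be the least integer $J\ge0$ with

$$2^{-J}(\|Dy\|+\|D\|_{HS})\le1+\|M_{\tilde\alpha}\|_{HS}^{2/3}.$$

The weight is $\check\alpha=2^{-J}\lfloor2^J\tilde\alpha\rfloor$, a discretization in the manner of Le Cam (1960). Write $M=M_{\check\alpha}$ and $\nu=\|M\|_{HS}^2$. The candidate is included if $k\le\nu\le n/k$.

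Let $\iota=\sqrt{-1}$. For $|x|\le1$ define the tilted mean and variance

$$\kappa(x)=\frac{E\varepsilon_1e^{\iota x\varepsilon_1}}{Ee^{\iota x\varepsilon_1}},\qquad V(x)=\frac{E\{\varepsilon_1-\kappa(x)\}^2e^{\iota x\varepsilon_1}}{Ee^{\iota x\varepsilon_1}}.$$

The denominator has real part at least $1/2$. Also $\kappa(0)=0$, $V(0)=1$, $\kappa'=\iota V$, and $V$ is Lipschitz.

Now take $S=\{i:h_i\le1/2\}$ and $A=H_SM^\circ$. For $i\in S$ put $W_{ii}=1$ and $W_{il}=-M_{il}/(1-M_{ii})$, $l\ne i$, so that $W\varepsilon$ is the random part of $\tilde r$. Off $S$, set $\tilde r_i$ and the rows of $W$ to zero. For $i\in S$ we have $1-M_{ii}\ge1/4$ and

$$\sum_{l\ne i}W_{il}^2=\frac{h_i-M_{ii}^2}{(1-M_{ii})^2}\le\frac{h_i}{1-h_i}\le1, \tag{2.2}$$

the first inequality being equivalent to $(h_i-M_{ii})^2\ge0$. For $0\le s\le1$ put $z_i=e^{\iota s\tilde r_i}$ and

$$U_s=\sum_{i,l}A_{il}z_i\big[\{r_l-\kappa(sW_{il})\}e_i-\{r_i-\kappa(s)\}e_l\big], \tag{2.3}$$

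$$G_s=\sum_iz_i\Gamma_i,\qquad \Gamma_i=\sum_lA_{il}M_{il}\{V(s)-V(sW_{il})\}.$$

Each term of (2.3) is an infinitesimal rotation in a coordinate plane. This makes the bias cancel, so that $G_s$ is unbiased for $d^\top U_s$.

Let $\hat U_s,\hat G_s$ be computed with $F$ replaced by the empirical law of the residuals $r_i$, standardized to mean 0 and variance 1 (or by the normal law if they are all equal). Choose $\theta_s$ of modulus one with $\theta_s\hat G_s=|\hat G_s|$, and put

$$U=\int_0^1\operatorname{Re}(\theta_s\hat U_s)\,ds,\qquad G=\frac\nu2\wedge\int_0^1|\hat G_s|\,ds,\qquad\lambda=\frac G{\|U\|^2+\nu}.$$

The candidate is $My+\lambda U$, with $\Lambda=\lambda G$.

*Example 2.* If $M$ takes means over blocks of $m\ge2$ observations, the factor in $\Gamma_i$ for two members of a block is $V(s)-V(-s/(m-1))$. For $m=2$ it vanishes for every symmetric law. For $m\ge3$ it vanishes identically only for the normal law.

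## 3. Properties of the adaptive estimator

The letter $C$ denotes constants depending only on $F$. Put $x_\alpha=(b_\alpha,M_\alpha)$, regarded as a point of a Euclidean space, so that $\|x_\alpha\|^2=R(\alpha)$.

LEMMA 1. (a) *Let $(\xi_i,\tilde\xi_i)$ be i.i.d. pairs of centered variables with fourth moments at most $C$. For all matrices $B$ and vectors $a$, $a_{il}$,*

$$\operatorname{Var}(\xi^\top B\tilde\xi)\le C\|B\|_{HS}^2,\qquad E|a^\top\xi|^4\le C\|a\|^4,\qquad E\Big\|\sum_{i\ne l}a_{il}\xi_i\tilde\xi_l\Big\|^2\le C\sum\|a_{il}\|^2.$$

(b) *If $\ell$ is a random linear map with $E\|\ell(x)\|^2\le c\|x\|^2$ for all $x$, then $E\sup_\alpha\|\ell(x_\alpha)\|^2/R(\alpha)\le2c$.*

(c) *Over a compact interval on which $\|M_\alpha\|_{op}\le\beta$, we have $E\sup_\alpha(L-R)^2/R\le C\beta^2$.*

PROOF. Part (a) follows by expanding the products. For (b), the $x_\alpha$ span a space of dimension at most two. Expand in an orthonormal basis of it and use the Cauchy–Schwarz inequality. For (c), $L-R=\ell_M(x_\alpha)$ with $M=M_\alpha$ and

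$$\ell_M(b,B)=-2b^\top M\varepsilon+\varepsilon^\top B^\top M\varepsilon-\operatorname{tr}B^\top M.$$

This is linear in $M$, so it suffices to apply (a) and (b) with $M$ fixed at each end of the interval. □

LEMMA 2. *There is a variable $Z=O_p(1)$ such that, for all real $\alpha,\alpha'$,*

$$|\hat C(\alpha)-\hat C(\alpha')-L(\alpha)+L(\alpha')|\le2Z\{L(\alpha)^{1/2}+L(\alpha')^{1/2}\}.$$

PROOF. The left side equals $2|\alpha-\alpha'|\,|\varepsilon^\top Dy-\operatorname{tr}D_{\hat\jmath}|$, and $|\alpha-\alpha'|\,\|Dy\|\le L(\alpha)^{1/2}+L(\alpha')^{1/2}$. So we must show that $\varepsilon^\top Dy-\operatorname{tr}D_{\hat\jmath}=O_p(1)\|Dy\|$.

Fix $j\ge1$ with $D_j\ne0$, and let $B$ be $D^\top D$ with its eigenvalues truncated at $c=\|D_j\|_{HS}^2/j$. Either the first $j$ eigenvalues all become $c$, or the later ones are unchanged. In both cases $\operatorname{tr}B\ge jc$. With $m=Ey^\top By\ge jc$, Lemma 1(a) gives $\operatorname{Var}(y^\top By)\le Ccm\le Cm^2/j$. Since $\|Dy\|^2\ge y^\top By$, Chebyshev's inequality gives $P(\hat\jmath>j)\le C/j$.

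It remains to consider the event $\hat\jmath=j$ for fixed $j\ge0$. If $\Pi$ projects on the $j$ leading left singular vectors, then $|\varepsilon^\top(D-D_j)y|\le\|\Pi\varepsilon\|\,\|Dy\|$, and $E\|\Pi\varepsilon\|^2\le j$. Further,

$$\varepsilon^\top D_jy-\operatorname{tr}D_j=O_p(\|D_j\mu\|+\|D_j\|_{HS}),\qquad\|D_j\mu\|\le\|Dy\|+O_p(\|D_j\|_{HS}).$$

On the event in question, $\|D_j\|_{HS}\le\sqrt2\|Dy\|$. □

LEMMA 3. *The numbers $q_k=\min_\Phi q$ satisfy $q_k\le1$ and $\limsup q_k^2\le1/\mathcal I$.*

PROOF. First, $q(0)=1$. Take $\psi$ as in (1.1) and put $\phi(x)=x-\psi(x)$. Then $E\phi'(\varepsilon_1)=0$ and $\operatorname{Var}\{\varepsilon_1-\phi(\varepsilon_1)\}\le E\psi(\varepsilon_1)^2$.

Multiply $\phi$ by a wide smooth cutoff, extend it with period $2\pi m$ for a large integer $m$, and take a Fejér mean. By dominated convergence, this approximates both $\phi$ and $\phi'$ arbitrarily well in $L^2(F)$. Up to an irrelevant constant, the result is a finite combination of the $\phi_j$. Adding a small multiple of a fixed $\phi_j$ with $E\phi_j'(\varepsilon_1)\ne0$ makes the mean derivative exactly zero. The function obtained belongs to $\Phi$ for all large $k$. □

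LEMMA 4. *With probability tending to one, all score candidates satisfy*

$$|L-R|\le k^{-4}R,\qquad\|\mu-(My-\hat u)\|^2\le L-\Lambda+Ck^{-2}R,$$

$$(1-1/\mathcal I)w-o(1)R\le\Lambda\le(1-1/k)R,$$

*where $o(1)$ depends only on $k$ and $F$.*

PROOF. For $\phi\in\Phi$, let $\zeta$ and $\chi$ be the centered versions of the vectors $\phi(\varepsilon)$ and $\phi'(\varepsilon)$. We claim that, with probability tending to one, the following hold for all candidates and all $\phi\in\Phi$:

$$|L-R|,\quad|d^\top N\zeta+w\operatorname{Cov}(\varepsilon_1,\zeta_1)|,\quad\big|\|N\zeta\|^2-w\operatorname{Var}\zeta_1\big|\ \le\ k^{-4}R, \tag{3.1}$$

$$\|g\|\le kR^{1/2},\qquad\|N(\chi\odot g)\|\le k^{-2}R^{1/2},\qquad\|N^\top N\zeta\|_4^4\le k^{-30}R. \tag{3.2}$$

Within a cell, $N$ is a convex combination of its end values $N_1,N_2$. Also $\zeta$ and $\chi$ are combinations of the vectors $\zeta^j,\chi^j$ belonging to $\phi_j$, $j\le k$, with coefficients of absolute sum at most $k$. There are at most $Ck/t$ cells.

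Since $\operatorname{tr}M^\top N=w$, the last two expressions in (3.1) are centered. After one factor $N$ is replaced by an end value and $\zeta$ by basis vectors, each is a linear function of $x_\alpha$ with second moment at most $Ck^2\|x_\alpha\|^2$. Apply Lemma 1(b) and sum over cells and indices. The supremum of each square, divided by $R$, then has mean at most $Ck^9/t$. The same holds for $L-R$ by Lemma 1(c). As $R\ge t^{-2}$, (3.1) fails with probability at most $Ck^{17}t$.

In the same way, $E\sup\|g\|^2/R\le2$. The third inequality of Lemma 1(a) gives $E\|N_a(\chi^j\odot g)\|^2\le Ct^2\|x_\alpha\|^2$, so that $E\sup\|N(\chi\odot g)\|^2/R\le Ck^4t$. Finally, by convexity,

$$\|N^\top N\zeta\|_4^4\le k^4\sum_{j\le k}\ \sum_{a,a'\le2}\ \sum_i\langle MH_Se_i,N_a\zeta^j\rangle^2\langle N_{a'}e_i,N_a\zeta^j\rangle^2.$$

The innermost sum is the squared norm of a linear function of $M$, with mean at most $Ck^4t^2\|M\|_{HS}^2$. Hence $E\sup\|N^\top N\zeta\|_4^4/R\le Ck^{10}t$. Markov's inequality now proves (3.2).

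The upper bound on $\Lambda$ is immediate. If $w\le k^{-4}R$, the other assertions follow from $\|\hat u\|^2\le9w$ and $0\le\Lambda\le w$. So let $w>k^{-4}R$, in which case $L\le8k^4t^2n$.

Replacing $r$ by $\varepsilon$ changes $\hat q$ by at most $(1+k+k^5)(L/n)^{1/2}\le9k^7t$. The resulting functional depends on the sample covariances of $\varepsilon_i,\phi_1(\varepsilon_i),\dots,\phi_k(\varepsilon_i)$ and the sample means of the $\phi_j'(\varepsilon_i)$. Each has mean absolute error at most $Cn^{-1/2}$, and $n\ge t^{-4}/4$ because a candidate exists. So, with probability tending to one, $\sup_\Phi|\hat q-q|\le k^{-2}$ for all the candidates now considered. It follows that

$$\hat q(\hat\phi)\le q_k+k^{-2},\qquad q(\hat\phi)\le1+2k^{-2}.$$

The first inequality and Lemma 3 give the lower bound on $\Lambda$.

From here on take $\phi=\hat\phi$, held fixed in expectations. The second inequality gives $|E\phi'(\varepsilon_1)|\le2k^{-4}$ and $\operatorname{Var}\zeta_1\le8$. By (3.1) and (3.2), $u=N\zeta$ therefore belongs to $K$. For $i\in S$,

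$$|\tilde r_i-\varepsilon_i-g_i|\le4t|g_i|,\qquad\phi(\varepsilon_i+g_i)=\phi(\varepsilon_i)+\phi'(\varepsilon_i)g_i+\rho_i,$$

where $|\rho_i|\le k\min(g_i^2/2,\,2|g_i|)\le k|g_i|^{3/2}$. Since $N$ annihilates constant vectors, $N\phi(\tilde r)=u+p+N\rho$ with

$$\|p\|\le\|N(\chi\odot g)\|+k(2k^{-4}+4kt)\|g\|\le Ck^{-2}R^{1/2},\qquad\|\rho\|_{4/3}\le k^{5/2}R^{3/4}.$$

The projection inequality and Hölder's inequality give

$$\|\hat u-u\|^2\le\langle p+N\rho,\hat u-u\rangle\le\|p\|\,\|\hat u-u\|+2\|\rho\|_{4/3}(k^{-26}w)^{1/4}.$$

The last term is at most $2k^{-4}R$, so $\|\hat u-u\|\le Ck^{-2}R^{1/2}$. By (3.1),

$$\|d+\hat u\|^2\le L-\big[1-\operatorname{Var}\{\varepsilon_1-\phi(\varepsilon_1)\}\big]w+Ck^{-2}R.$$

The bracket is at least $1-q(\hat\phi)^2\ge\Lambda/w-Ck^{-2}$. □

The next lemma supplies the concentration needed for the rotation candidate, using four moments only.

LEMMA 5. *Let $a=a_0+B\varepsilon$, $\tilde a=\tilde a_0+\tilde B\varepsilon$ and $z=\exp\{\iota(\vartheta+W\varepsilon)\}$, with $\vartheta$ and $W$ real. Suppose that $\|W\|_{op}$, $\|\tilde B\|_{op}$ and $\max_iE|\tilde a_i|^4$ are at most $C$. Then*

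$$\operatorname{Var}\sum_iz_ia_i\tilde a_i\le C\{E\|a\|^2+E\|B^\top(z\odot\tilde a)\|^2\}.$$

PROOF. Put $f_i=z_ia_i\tilde a_i$, $m_{ij}=|W_{ij}|+|\tilde B_{ij}|$ and $\tau_i=(E|a_i|^4)^{1/4}$. By Lemma 1(a), $\|\tau\|^2\le CE\|a\|^2$. Fix $j$, and let a superscript 0 mean that $\varepsilon_j$ is set to zero. Then

$$f_i-f_i^0=(z_i-z_i^0)a_i^0\tilde a_i^0+z_i\varepsilon_j(B_{ij}\tilde a_i^0+\tilde B_{ij}a_i^0)+z_i\varepsilon_j^2B_{ij}\tilde B_{ij}.$$

By independence, this has $L^2$ norm at most $C(m_{ij}\tau_i+|B_{ij}|)$. The same bound holds for $z_ia_i-z_i^0a_i^0$, and the bound $Cm_{ij}$ holds for $z_i\tilde a_i-z_i^0\tilde a_i^0$. Put

$$\gamma_{ij}=\iota W_{ij}f_i+B_{ij}z_i\tilde a_i+\tilde B_{ij}z_ia_i.$$

These bounds, and the expansion of $e^{\iota W_{ij}\varepsilon_j}$ to first order, show that both $\gamma_{ij}-\gamma_{ij}^0$ and $f_i-f_i^0-\varepsilon_j\gamma_{ij}^0$ have $L^2$ norm at most $C(m_{ij}^2\tau_i+m_{ij}|B_{ij}|)$.

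The Efron–Stein inequality bounds the variance by $\sum_jE|\sum_i(f_i-f_i^0)|^2$ (Boucheron *et al.* (2013), Theorem 3.1). This is at most

$$C\sum_jE\Big|\sum_i\gamma_{ij}\Big|^2+C\sum_j\Big\{\sum_i(m_{ij}^2\tau_i+m_{ij}|B_{ij}|)\Big\}^2.$$

The first sum has the required bound because $W$ and $\tilde B$ have bounded norms. The second is at most $C(\|\tau\|^2+\|B\|_{HS}^2)\le CE\|a\|^2$, because $(m_{ij}^2)$ has bounded row and column sums. □

LEMMA 6. *On the event that the rotation candidate is included, and at $\alpha=\check\alpha$,*

$$L=(1+o_p(1))R,\qquad\Lambda\le R/4,\qquad\|\mu-My-\lambda U\|^2\le L-\Lambda+o_p(R).$$

*Suppose that Condition A holds and $F$ is not normal. Then $R(\check\alpha)/R^\circ\to1$ in probability, and with probability tending to one the candidate is included and $\Lambda\ge cR^\circ$. Here $c>0$ depends only on $F$, $h$ and $c_0$.*

PROOF. *Reduction to a non-random weight.* When the candidate is included, $R\ge\nu\ge k$, so Lemma 1(c) gives the first assertion. By construction,

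$$\lambda\le1/2,\qquad\Lambda\le\nu/4,\qquad\|\lambda U\|^2\le\nu/16.$$

Lemmas 1(c) and 2 give $R(\tilde\alpha)-R^\circ=O_p(1+R^{\circ1/2})$. By convexity this difference is at least $\|x_{\tilde\alpha}-x_{\alpha^\circ}\|^2$. Put $Q=\|x_1-x_0\|$. The ratio $(\|Dy\|+\|D\|_{HS})/Q$ and its reciprocal are $O_p(1)$. Hence

$$\|x_{\check\alpha}-x_{\alpha^\circ}\|=O_p(1+R^{\circ1/3}). \tag{3.3}$$

We pass to subsequences. If $R^\circ$ is bounded, the candidate is included with probability tending to zero. If $R^\circ\to\infty$ and $\|M_{\alpha^\circ}\|_{HS}^2=o(R^\circ)$, then $\nu=o_p(R)$ and the loss bound is trivial.

In the remaining case $\|M_{\alpha^\circ}\|_{HS}^2\asymp R^\circ\to\infty$. Then $2^{-J}$ is of exact order $1\wedge(R^{\circ1/3}/Q)$ in probability, and $\check\alpha-\alpha^\circ$ is of at most that order. So, with probability arbitrarily close to one, $\check\alpha$ lies in a non-random set of bounded cardinality. It is therefore enough to treat a non-random weight with

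$$\|x_\alpha-x_{\alpha^\circ}\|=o(R^{1/2}),\qquad\nu\asymp R\to\infty,\qquad R/n\to0.$$

Note that $\|A\|_{op}\le2$, $\|A\|_{HS}^2\le\nu$, $\|W\|_{op}\le8$ and $A^\top\mathbf 1=0$.

*The size of $U_s$.* With $\bar\kappa_i=\sum_lA_{il}\kappa(sW_{il})$,

$$U_s=z\odot(Ad+A\varepsilon-\bar\kappa)-A^\top(z\odot d)-Y,\qquad Y=A^\top[z\odot\{\varepsilon-\kappa(s)\mathbf 1\}].$$

By (2.2) and $|\kappa(x)|\le C|x|$, we have $\|\bar\kappa\|^2\le C\nu$. Put $\xi_i=e^{\iota s\varepsilon_i}\{\varepsilon_i-\kappa(s)\}$, which are i.i.d. and centered, and put $\omega_i=1\wedge g_i^2$. On $S$ we have $|z_i-e^{\iota s\varepsilon_i}|^2\le16\omega_i$, so

$$\|Y\|^2\le C\Big\{\|A^\top\xi\|^2+2\|g\|^2+\sum_i\omega_i(\varepsilon_i^2-1)\Big\}.$$

The last sum has mean zero and variance at most $CR$. Indeed, its squared terms contribute at most $CE\|g\|^2$. In the cross term for $i\ne l$, we may subtract from $\omega_i$ its value at $\varepsilon_l=0$, and from $\omega_l$ its value at $\varepsilon_i=0$, without changing the mean. That term is therefore at most $CM_{il}^2$.

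The quantities $\|d\|^2$, $\|g\|^2$, $\|A\varepsilon\|^2$ and $\|A^\top\xi\|^2$ have means and variances at most $CR$, by Lemma 1(a). Thus

$$\|Y\|^2+\|U_s\|^2\le CR+X_s,\qquad EX_s^2\le CR. \tag{3.4}$$

Since $A^\top\mathbf 1=0$, comparing $z$ with $e^{\iota s\varepsilon}$ also gives $E\|A^\top z\|^2\le CR$.

*The inner product with $d$.* Substitute $r=d+\varepsilon$ in (2.3). The products $d_id_l$ cancel, leaving

$$d^\top U_s=\sum_{i,l}A_{il}z_i\big[d_i\{\varepsilon_l-\kappa(sW_{il})\}-d_l\{\varepsilon_i-\kappa(s)\}\big]. \tag{3.5}$$

Because $z_i$ is a product of functions of the separate errors,

$$Ez_i\{\varepsilon_l-\kappa(sW_{il})\}=0,\qquad Ez_id_j\{\varepsilon_l-\kappa(sW_{il})\}=-M_{jl}V(sW_{il})Ez_i.$$

By the symmetry of $M$, it follows that $Ed^\top U_s=EG_s$.

Apply Lemma 5 to the two parts of (3.5), with $(a,\tilde a)$ equal to $(d,A\varepsilon-\bar\kappa)$ and to $(Ad,\varepsilon-\kappa(s)\mathbf 1)$. In the second case the extra term in that lemma is $E\|MY\|^2$, which (3.4) bounds by $CR$. Apply the lemma also to $G_s$, with $(a,\tilde a)=(\Gamma,\mathbf 1)$. We obtain

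$$\operatorname{Var}(d^\top U_s)+\operatorname{Var}G_s\le CR. \tag{3.6}$$

*Estimation of $F$.* As $R/n\to0$, the standardized residuals differ from the errors by $o_p(1)$ in mean square. By the law of large numbers, their characteristic function and its first two derivatives converge uniformly on $[-1,1]$ to those of $F$, in probability. Thus $\eta=\sup|\hat V-V|=o_p(1)$, and $|\hat\kappa(x)-\kappa(x)|\le\eta|x|$. Consequently

$$\|\hat U_s-U_s\|\le C\eta(\nu^{1/2}+\|A^\top z\|),\qquad|\hat G_s-G_s|\le2\eta\nu.$$

Integrating over $s$ and using (3.4) and (3.6), we find

$$d^\top U=\int_0^1|\hat G_s|\,ds+o_p(R)=\int_0^1|EG_s|\,ds+o_p(R),\qquad\|U\|^2\le CR+o_p(R). \tag{3.7}$$

In particular $d^\top U\ge G-o_p(R)$. Since $\lambda^2\|U\|^2\le\lambda G$, we get $\|d-\lambda U\|^2\le L-\lambda G+o_p(R)$, which is the loss bound.

*The gain.* Assume Condition A. By (3.3), $R(\check\alpha)/R^\circ\to1$ in probability and the candidate is included with probability tending to one. Fix $h'\in(h,1/2)$. Since $\|M-M_{\alpha^\circ}\|_{HS}^2=o(R)$, only $o(R)$ indices have $h_i(\alpha^\circ)\le h$ and $h_i(\alpha)>h'$. So for large $n$, (1.2) holds at $\alpha$ with $h'$ and $c_0R/2$. Put $\varrho=\{h'/(1-h')\}^{1/2}<1$ and

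$$m(s)=\max_{|x|\le s}|V(x)-1|.$$

We have $m(s)>0$ for every $s>0$. Otherwise the characteristic function of $F$ would equal $e^{-x^2/2}$ near zero, and $F$ would have the normal moments and be normal. Also $m(s)\le Cs$. So there are arbitrarily small $s$ with $m(\varrho s)\le\varrho^{1/2}m(s)$, for otherwise $m(\varrho^js)\ge\varrho^{j/2}m(s)$ for some $s$ and all $j$. Since $V(-x)=\overline{V(x)}$, we may decrease such an $s$ so that, in addition, $|V(s)-1|=m(s)$.

Take $\theta$ of modulus one with $\theta\{V(s)-1\}=m(s)$. By (2.2), the numbers $\theta\{V(s)-V(sW_{il})\}$, $i\in S$, have modulus at most $2m(s)$ and non-negative real part. The real part is at least $(1-\varrho^{1/2})m(s)$ if $h_i\le h'$ and $l\ne i$.

On the rows in $S$, the matrix $A$ differs from $M^\circ$ by a matrix of rank at most one and norm at most 2. Moreover,

$$|Ez_i-1|\le Cs(1+|b_i|),\qquad\sum_{i,l}(1+|b_i|)|A_{il}M_{il}|\le2R. \tag{3.8}$$

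Therefore

$$|EG_s|\ge m(s)\{(1-\varrho^{1/2})c_0R/2-CsR-4R^{1/2}\}.$$

Fix $s$ so small that the right side exceeds a positive multiple of $R$ for large $n$. Since $V$ is Lipschitz and $E|\tilde r_i|\le C(1+|b_i|)$, the second bound in (3.8) shows that $EG_s$ is Lipschitz in $s$ with constant $CR$. Thus $\int_0^1|EG_s|\,ds\ge c'R$ for some $c'>0$. Together with $\nu\ge c_0R/2$ and (3.7), this gives $\Lambda=G^2/(\|U\|^2+\nu)\ge cR^\circ$ with probability tending to one. □

We can now prove the main result.

THEOREM 1. *Let the errors be i.i.d. with mean 0, variance 1 and a finite fourth moment. Let $k\to\infty$ and $t=k^{-50}$.*

(i) *For arbitrary $M_1$, $M_2$ and $\mu$,*

$$\|\mu-\hat\mu\|^2\le(1+o_p(1))L(\alpha^*)+O_p(1+L(\alpha^*)^{1/2}).$$

(ii) *Put $v(\alpha)=\sum_{i:\,h_i(\alpha)\le t^2}h_i(\alpha)$. Uniformly over the $\alpha$ with $\|M_\alpha\|_{op}\le k$ and $v(\alpha)\ge2t^{-2}$,*

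$$\|\mu-\hat\mu\|^2\le(1+o_p(1))L(\alpha)-(1-1/\mathcal I)v(\alpha).$$

(iii) *If Condition A holds and $F$ is not normal, there is $c>0$, depending only on $F$, $h$ and $c_0$, such that*

$$P\Big\{\|\mu-\hat\mu\|^2\le(1-c)\min_{0\le\alpha\le1}L(\alpha)\Big\}\to1.$$

PROOF. For each candidate put $T=L(\alpha)-\Lambda$. By Lemmas 4 and 6, the following hold with probability tending to one. Every score candidate has $T\ge R/(2k)$ and $R\ge t^{-2}$, and the rotation candidate, if included, has $T\ge R/2$ and $R\ge k$. In both cases $L\le2R$.

By the loss bounds in those lemmas, there is thus a sequence $\eta_n\to0$ with the following property. With probability tending to one, every candidate has loss at most $(1+\eta_n)T$, and every candidate that is not plain has $ZL^{1/2}\le\eta_nT$.

Let $\hat T$ belong to the selected candidate, and let $\alpha,T$ belong to any other. Lemma 2 gives

$$(1-2\eta_n)\hat T\le T+2Z\hat T^{1/2}+2ZL(\alpha)^{1/2}.$$

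As $T\le L(\alpha)$, this implies $\hat T^{1/2}\le C\{L(\alpha)^{1/2}+Z\}$. Substituting back,

$$\|\mu-\hat\mu\|^2\le L(\alpha)-\Lambda+C\eta_nL(\alpha)+CZ\{L(\alpha)^{1/2}+Z\}. \tag{3.9}$$

For (i), take the plain candidate at $\alpha^*$. For (ii), a cell containing $\alpha$ has $w\ge v(\alpha)-k^2\ge t^{-2}$, since centering on $S$ removes one direction. It therefore provides a score candidate, and we use the lower bound on $\Lambda$ in Lemma 4. For (iii), take the rotation candidate and use Lemma 6. By Lemma 1(c), both $L(\check\alpha)$ and $\min_{[0,1]}L$ are $(1+o_p(1))R^\circ$. □

Under Blaker's assumptions, $L(1)=O_p(nr_1)$ and $L(0)=O_p(n\delta_n+nr_2)$. So (i) gives his three rates, and it gives loss at most $(1+o_p(1))L(\alpha^*)$ whenever $L(\alpha^*)\to\infty$.

In (ii), suppose that the weights of interest have bounded operator norm, maximal leverage tending to zero, and variance tending to infinity. Then the conditions hold if $k$ grows slowly enough, and the bound becomes

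$$\|b_\alpha\|^2+\|M_\alpha\|_{HS}^2/\mathcal I+o_p(R(\alpha)).$$

The weight may be chosen to minimize this expression instead of $R(\alpha)$.

## 4. An example

Let $M_1$ be the identity and let $M_2$ be the orthogonal projection on a subspace $\Theta_2$ of dimension $p$, where $p\to\infty$ and $p/n\to0$. For $\mu\in\Theta_2$ we have $\alpha^*=\alpha^\circ=0$ and $L(\alpha^*)=p(1+o_p(1))$.

Let $k$ grow slowly enough. If the leverages of $M_2$ are at most $h<1/2$, Theorem 1 gives loss at most $(1-c)p$, with probability tending to one, for every non-normal law. If they tend to zero uniformly, it gives $p/\mathcal I+o_p(p)$. This is half the oracle loss for Laplace errors, and a vanishing fraction of it for uniform errors. The next result shows how far one can go, even when $F$ is known.

THEOREM 2. *Suppose that some estimator $\mu^\dagger$ and constant $\beta\ge0$ satisfy $\inf_{\mu\in\Theta_2}P(\|\mu-\mu^\dagger\|^2\le\beta p)\to1$.*

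(a) *Then $\beta\ge1/\mathcal I$.*

(b) *Let the errors be uniform, and let $\Theta_2$ consist of the vectors that are constant on each of $p$ disjoint blocks of fixed size $m$ and zero elsewhere. Then $\beta\ge6m/\{(m+1)(m+2)\}$.*

PROOF. Project $\mu^\dagger$ on the ball of radius $2p^{1/2}$ about $M_2y$. This does not increase the loss when $\|M_2\varepsilon\|^2\le4p$, an event of probability tending to one. The new loss is always at most $8p+2\|M_2\varepsilon\|^2$, which has second moment $O(p^2)$. So the minimax risk over $\Theta_2$ is at most $(\beta+o(1))p$.

For (a), assume $\mathcal I<\infty$. Each coordinate of $\mu$ in an orthonormal basis of $\Theta_2$ has Fisher information $\mathcal I$. Give the coordinates independent, smooth, compactly supported priors with information $\mathcal I_0$. By the van Trees inequality (Gill and Levit (1995)), each has Bayes risk at least $1/(\mathcal I+\mathcal I_0)$. Now let $\mathcal I_0\to0$.

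For (b), give the block values independent uniform priors on $[-a,a]$. The posterior mean of a block value is the midrange of its block, unless that value is within $2\sqrt3$ of $\pm a$. The midrange has variance $6/\{(m+1)(m+2)\}$, and each block counts $m$ times in the loss. Now let $a\to\infty$. □

Part (a) shows that the constant in Theorem 1(ii) is optimal, and that the normal law must be excluded from Theorem 1(iii). In part (b) the leverage is $1/m$. For $m=2$ the bound is 1, so $h<1/2$ cannot be weakened to $h\le1/2$. For every $m$ the bound is positive although $1/\mathcal I=0$, so Theorem 1(ii) cannot hold at any fixed leverage.

Some limitations remain. The constant $c$ in Theorem 1(iii) is not sharp, and we do not know the best gain for leverages between 0 and $1/2$. The remainder in Theorem 1(i) is of smaller order than a diverging oracle loss, but it is larger than the bounded remainder known for $C_L$. So for normal errors nothing is gained over existing results. Finally, the powers of $k$ were chosen to shorten the proofs and are not meant for use at moderate sample sizes.

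## References

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators, *Ann. Statist.*, **46**, 30–59.

Bickel, P. J. (1982). On adaptive estimation, *Ann. Statist.*, **10**, 647–671.

Blaker, H. (1999). On adaptive combination of regression estimators, *Ann. Inst. Statist. Math.*, **51**, 679–689.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*, Oxford University Press.

Cohen, A. (1966). All admissible linear estimates of the mean vector, *Ann. Math. Statist.*, **37**, 458–463.

Dalalyan, A. S. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators, *Ann. Statist.*, **40**, 2327–2355.

Efromovich, S. (1996). On nonparametric regression for IID observations in a general setting, *Ann. Statist.*, **24**, 1126–1144.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex $M$-estimation via score matching, arXiv:2403.16688.

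Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli*, **1**, 59–79.

Huber, P. J. and Ronchetti, E. M. (2009). *Robust Statistics*, 2nd ed., Wiley, Hoboken.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*, Wiley, New York.

Le Cam, L. (1960). Locally asymptotically normal families of distributions, *Univ. California Publ. Statist.*, **3**, 37–98.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions, *IEEE Trans. Inform. Theory*, **52**, 3396–3410.

Linton, O. and Xiao, Z. (2007). A nonparametric regression estimator that adapts to error distribution of unknown form, *Econometric Theory*, **23**, 371–413.

Mallows, C. L. (1973). Some comments on $C_P$, *Technometrics*, **15**, 661–675.

Montanari, A., Ruan, F. and Yan, J. (2018). Adapting to unknown noise distribution in matrix denoising, arXiv:1810.02954.

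Peng, J. (2025). Mallows-type model averaging: Non-asymptotic analysis and all-subset combination, arXiv:2505.02637.

Peng, J. (2026). Optimal rates for aggregation of affine estimators, arXiv:2609.07166.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter, *Ann. Statist.*, **3**, 267–284.

Young, E. H., Shah, R. D. and Samworth, R. J. (2026). Outrigger local polynomial regression, arXiv:2603.11282.
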